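\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}
\def\bbD{\mathbb{D}}
\def\bbT{\mathbb{T}}
\def\scrA{\mathscr{A}}
\def\scrB{\mathscr{B}}
\def\scrM{\mathscr{M}}
\def\scrN{\mathscr{N}}
\def\cR{\mathcal{R}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\wtd{\widetilde}
\def\T{\mathrm{T}}
\def\ba{\boldsymbol{a}}
\def\bb{\boldsymbol{b}}
\def\be{\boldsymbol{e}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Convergence Proof for Doubling Algorithms\\ in the $Q$-Standard Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

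\begin{document}
\maketitle

\begin{abstract}
Liu, Li, Xue, Li, and Lin recently unified the structure-preserving doubling algorithms by means of the $Q$-standard form. For fixed $Q$-matrices, assuming that no breakdown occurs and that the two target eigenspaces have basis matrices of the prescribed form, they proved quadratic convergence in the regular case. They also proved linear convergence with rate $1/2$ in the critical case, where the circle dividing the spectrum carries Jordan blocks, all of even order. The second proof is long and depends on asymptotics for the inverse of a Toeplitz block of a power of a Jordan matrix. In this paper, both results are derived from one elementary error bound, under the same assumptions. The Toeplitz analysis is replaced by multiplying a scalar polynomial by $(1-t/L)^k$. Only the Weierstrass canonical form and the spectral radius formula are quoted.

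\medskip\noindent
{\bf Keywords:} doubling algorithm, $Q$-standard form, critical case, Jordan chain

\smallskip\noindent
{\bf Mathematics Subject Classification:} 15A24, 65F15, 65H10
\end{abstract}

\section{Introduction}\label{sec:intro}

In \cite{llxll:2026}, Liu, Li, Xue, Li, and Lin merged the two doubling algorithms of the book \cite{hull:2018} into one iteration, SDASFQ. It produces matrix pencils $\scrA_i-\lambda\scrB_i$ in the {\em $Q$-standard form\/} (SFQ)
\begin{equation}\label{eq:SFQ}
\scrA_i=\begin{bmatrix} E_i&0\\ -X_i&I_n\end{bmatrix}Q_1,\qquad
\scrB_i=\begin{bmatrix} I_m&-Y_i\\ 0&F_i\end{bmatrix}Q_2,
\end{equation}
where $Q_1$ and $Q_2$ are fixed permutation matrices or, more generally, real orthogonal matrices. Its targets are two eigenspaces of $\scrA_0-\lambda\scrB_0$, assumed to have basis matrices
\begin{equation}\label{eq:bases}
Z=Q_1^{\T}\begin{bmatrix} I_m\\ \Phi\end{bmatrix},\qquad
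\wtd Z=Q_2^{\T}\begin{bmatrix} \Psi\\ I_n\end{bmatrix}.
\end{equation}
The convergence result of \cite{llxll:2026} assumes that there is no breakdown, and has two parts. In the {\em regular case\/} \cite[Theorem~6.1]{llxll:2026}, a circle centered at $0$ strictly separates the eigenvalues belonging to the two eigenspaces, and $X_i\to\Phi$ and $Y_i\to\Psi$ quadratically. In the {\em critical case\/} \cite[Theorem~A.1]{llxll:2026}, the circle carries Jordan blocks, all of even order, each eigenspace takes the first half of each such block, and the errors are $O(2^{-i})$.

Nearly all of the difficulty is in the critical case. The proof in \cite{llxll:2026} follows \cite[section~3.8]{hull:2018} and starts from a lemma of Huang and Lin \cite{huli:2009}. Let $J_k$ be the Jordan block of order $k$ with a given unimodular eigenvalue, and let $\Gamma$ be the upper right $k\times k$ block of $J_{2k}^{2^i}$. The lemma asserts that $\Gamma$ is invertible for large $i$ and that $\Gamma^{-1}J_k^{2^i}$ and $J_k^{2^i}\Gamma^{-1}J_k^{2^i}$ are $O(2^{-i})$. With it in hand, the pencil is rescaled, eight block equations are extracted from two canonical forms, and these are combined over several pages. Among related works, Chiang et al.\ \cite{ccghlx:2009} simplified earlier critical-case analyses for three nonlinear matrix equations. Poloni and Reis \cite[Theorem~4.2]{pore:2011} stated the general result for $Q_1=Q_2=I$ and the unit circle, referring to earlier work for the proof. For symplectic pencils, Kuo, Lin, and Shieh \cite{kuls:2014} took another route, through a flow that interpolates the iterates and the asymptotics of exponentials of Hamiltonian Jordan forms.

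Our starting point is that the pencil $\scrA_i-\lambda\scrB_i$ links the two ends of any solution of the recurrence $\scrA_0\bz_t=\scrB_0\bz_{t+1}$: one has $\scrA_i\bz_0=\scrB_i\bz_L$ for $L=2^i$. For example, let $m=n=1$, $Q_1=Q_2=I$, and $E_0=F_0=X_0=Y_0=1/2$, a critical case with $\Phi=\Psi=1$. The recurrence is solved by $\bz_t=[p(t),p(t+1)]^{\T}$ for any polynomial $p$ of degree at most one. The choice $p=1$ gives the eigenvector, which does not decay. The choice $p(t)=1-t/L$ gives
$$
\bz_0=\begin{bmatrix}1\\ 1-1/L\end{bmatrix},\qquad
\bz_L=\begin{bmatrix}0\\ -1/L\end{bmatrix},
$$
and then $\scrA_i\bz_0=\scrB_i\bz_L$ reads $E_i=Y_i/L$ and $1-X_i=(1-F_i)/L$. A change of size $1/L$ at the start has made the end small, and the rate $1/2$ has become visible. For a Jordan block of order $2k$, the factor $(1-t/L)^k$ does the same.

This paper has two aims: 1) to replace the Huang--Lin lemma by this observation, and 2) to obtain both parts of the convergence result from a single error bound. The gain lies in the critical case. In the regular case, the bound reduces to the customary short argument, as in \cite{lixu:2006} and \cite[section~6]{llxll:2026}. Like the two theorems being reproved, our analysis does not cover adaptive updating of $Q_1$ and $Q_2$.

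Section~\ref{sec:overview} recalls the algorithm. Section~\ref{sec:traj} proves the link between the two ends of a solution, and the error bound. The regular and the critical case are treated in sections~\ref{sec:regu} and~\ref{sec:crit}, and section~\ref{sec:concl} concludes.

\medskip\noindent
{\bf Notation.}
We use $\|\cdot\|$ for the Euclidean and spectral norms; the convergence statements do not depend on this choice. We write $\rho(\cdot)$ for the spectral radius, $\cR(\cdot)$ for the column space, and $\bu_{(j:k)}$ for entries $j$ through $k$ of a vector $\bu$. For $r>0$, $\bbD_{r-}$ is the open disk $|z|<r$ and $\bbT_r$ is its boundary. Constants hidden in $O(\cdot)$ are independent of $i$ and $L$.

\section{Overview of the Doubling Algorithm for SFQ}\label{sec:overview}

Partition $Q_1Q_2^{\T}=\begin{bmatrix}Q_{11}&Q_{12}\\ Q_{21}&Q_{22}\end{bmatrix}$ with $Q_{11}$ of order $m$, and define
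$$
W(X,Y)=[-X,\,I_n]\,Q_1Q_2^{\T}\begin{bmatrix}Y\\ I_n\end{bmatrix},\qquad
\wtd W(X,Y)=[I_m,\,-Y]\,Q_2Q_1^{\T}\begin{bmatrix}I_m\\ X\end{bmatrix}.
$$
Let $W_i=W(X_i,Y_i)$, $\wtd W_i=\wtd W(X_i,Y_i)$, $C_i=Q_{11}Y_i+Q_{12}$, and $D_i=X_iQ_{11}-Q_{21}$. One step of SDASFQ \cite[section~4.2]{llxll:2026} is
\begin{equation}\label{eq:iter}
\begin{aligned}
E_{i+1}&=E_i\big(Q_{11}+C_iW_i^{-1}D_i\big)E_i, &\qquad Y_{i+1}&=Y_i+E_iC_iW_i^{-1}F_i,\\
X_{i+1}&=X_i+F_iW_i^{-1}D_iE_i, & F_{i+1}&=F_iW_i^{-1}F_i.
\end{aligned}
\end{equation}
The algorithm may instead use the mirror image of \eqref{eq:iter} under the substitution
\begin{equation}\label{eq:mirror}
E\leftrightarrow F,\quad X\leftrightarrow Y,\quad
(Q_{11},Q_{12},Q_{21},Q_{22})\to(Q_{22}^{\T},Q_{12}^{\T},Q_{21}^{\T},Q_{11}^{\T}),
\end{equation}
which turns $W_i$ into $\wtd W_i$. We allow either version. {\em No breakdown\/} means that the inverse required at each step exists.

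The primal and dual equations of \cite[section~5]{llxll:2026} are
\begin{equation}\label{eq:NME}
\begin{aligned}
X&=X_0+F_0(Q_{12}^{\T}+Q_{22}^{\T}X)\,\wtd W(X,Y_0)^{-1}E_0,\\
Y&=Y_0+E_0(Q_{12}+Q_{11}Y)\,W(X_0,Y)^{-1}F_0.
\end{aligned}
\end{equation}
If $X=\Phi$ and $Y=\Psi$ solve them, then block multiplication shows that the matrices in \eqref{eq:bases} satisfy
\begin{equation}\label{eq:eig}
\scrA_0Z=\scrB_0Z\scrM,\qquad \scrB_0\wtd Z=\scrA_0\wtd Z\scrN,
\end{equation}
with $\scrM=\wtd W(\Phi,Y_0)^{-1}E_0$ and $\scrN=W(X_0,\Psi)^{-1}F_0$.

\section{Trajectories and an Error Bound}\label{sec:traj}

\begin{definition}
A {\em trajectory\/} of a pencil $\scrA-\lambda\scrB$ is a sequence of vectors $\bz_0,\ldots,\bz_L$ with $\scrA\bz_t=\scrB\bz_{t+1}$ for $0\le t<L$.
\end{definition}

Trajectories of a given length form a vector space. A trajectory of $\scrB-\lambda\scrA$, read backwards, is a trajectory of $\scrA-\lambda\scrB$.

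The first lemma is a form of the classical doubling principle; see Malyshev \cite{maly:1989} and, for the view of doubling as composing a linear relation with itself, Benner and Byers \cite{beby:2006}. We check it directly, by the elimination that underlies Redheffer's star product \cite{redh:1962}.

\begin{lemma}\label{lm:double}
Suppose that SDASFQ has no breakdown. Every trajectory $\bz_0,\ldots,\bz_L$ of $\scrA_0-\lambda\scrB_0$ with $L=2^i$ satisfies $\scrA_i\bz_0=\scrB_i\bz_L$.
\end{lemma}

\begin{proof}
By induction on $i$, it suffices to show that $\scrA_i\bu=\scrB_i\bw$ and $\scrA_i\bw=\scrB_i\bv$ imply $\scrA_{i+1}\bu=\scrB_{i+1}\bv$. Split $Q_1\bu$, $Q_2\bv$, and $Q_2\bw$ into blocks $(\bu_1,\bu_2)$, $(\bv_1,\bv_2)$, and $(\ba,\bb)$ of sizes $m$ and $n$. The two hypotheses are
\begin{align*}
\ba&=E_i\bu_1+Y_i\bb, & \bv_1&=E_i(Q_{11}\ba+Q_{12}\bb)+Y_i\bv_2,\\
\bu_2&=X_i\bu_1+F_i\bb, & Q_{21}\ba+Q_{22}\bb&=X_i(Q_{11}\ba+Q_{12}\bb)+F_i\bv_2.
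\end{align*}
Eliminating $\ba$ from the right column gives
$$
\bv_1=E_i(Q_{11}E_i\bu_1+C_i\bb)+Y_i\bv_2,\qquad W_i\bb=D_iE_i\bu_1+F_i\bv_2.
$$
Eliminating $\bb$ and using \eqref{eq:iter}, we get $\bv_1=E_{i+1}\bu_1+Y_{i+1}\bv_2$ and $\bu_2=X_{i+1}\bu_1+F_{i+1}\bv_2$, that is, $\scrA_{i+1}\bu=\scrB_{i+1}\bv$.

For the mirror version, split $Q_1\bw$ into $(\bb,\ba)$ instead. The hypotheses are then the same four equations after \eqref{eq:mirror} and the exchanges $\bu_1\leftrightarrow\bv_2$, $\bu_2\leftrightarrow\bv_1$, so the same computation applies.
\end{proof}

The second lemma turns such end-to-end relations into error bounds. It uses only the block structure \eqref{eq:SFQ}.

\begin{lemma}\label{lm:bound}
Let $Z$ and $\wtd Z$ be as in \eqref{eq:bases}, and let $c=1+\max\{\|\Phi\|,\|\Psi\|\}$. Suppose that matrices $R$, $S$, $\wtd R$, $\wtd S$ satisfy
\begin{equation}\label{eq:ends}
\scrA_i(Z+R)=\scrB_iS,\qquad \scrB_i(\wtd Z+\wtd R)=\scrA_i\wtd S,
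\end{equation}
and that $\eta:=\max\{\|R\|,\|\wtd R\|\}+2\|S\|\,\|\wtd S\|\le 1/2$. Then
$$
\|X_i-\Phi\|\le 2c\eta,\quad \|Y_i-\Psi\|\le 2c\eta,\quad
\|E_i\|\le 4c\|S\|,\quad \|F_i\|\le 4c\|\wtd S\|.
$$
\end{lemma}

\begin{proof}
The last $n$ rows of the two equations in \eqref{eq:ends} are
$$
\Phi-X_i=[0,F_i]Q_2S-[-X_i,I]Q_1R,\qquad
F_i=[-X_i,I]Q_1\wtd S-[0,F_i]Q_2\wtd R.
$$
Put $\xi=\|X_i-\Phi\|$, so that $\|[-X_i,I]\|\le c+\xi$. As $\|\wtd R\|\le1/2$, the second equation gives $\|F_i\|\le2(c+\xi)\|\wtd S\|$. The first then gives $\xi\le(c+\xi)\eta$. Hence $\xi\le2c\eta\le c$ and $\|F_i\|\le4c\|\wtd S\|$. The first $m$ rows,
$$
\Psi-Y_i=[E_i,0]Q_1\wtd S-[I,-Y_i]Q_2\wtd R,\qquad
E_i=[I,-Y_i]Q_2S-[E_i,0]Q_1R,
$$
yield the other two bounds in the same way.
\end{proof}

Only the product $\|S\|\,\|\wtd S\|$ has to be small. This is why we never need to rescale the pencil.

\section{Convergence Analysis: Regular Case}\label{sec:regu}

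Here the eigenspaces themselves supply the trajectories. The following is \cite[Theorem~6.1]{llxll:2026}.

\begin{theorem}\label{thm:regu}
Suppose that \eqref{eq:eig} holds, as it does when $\Phi$ and $\Psi$ solve \eqref{eq:NME}, and that $\rho(\scrM)\rho(\scrN)<1$. If SDASFQ has no breakdown, then $X_i\to\Phi$ and $Y_i\to\Psi$ quadratically, in the sense that
$$
\limsup_{i\to\infty}\|X_i-\Phi\|^{1/2^i}\le\rho(\scrM)\rho(\scrN),\qquad
\limsup_{i\to\infty}\|Y_i-\Psi\|^{1/2^i}\le\rho(\scrM)\rho(\scrN).
$$
Moreover,
$$
\limsup_{i\to\infty}\|E_i\|^{1/2^i}\le\rho(\scrM),\qquad
\limsup_{i\to\infty}\|F_i\|^{1/2^i}\le\rho(\scrN).
$$
\end{theorem}

\begin{proof}
Let $L=2^i$. The columns of $Z\scrM^t$ and of $\wtd Z\scrN^{L-t}$, for $0\le t\le L$, are trajectories of $\scrA_0-\lambda\scrB_0$. By Lemma~\ref{lm:double}, \eqref{eq:ends} holds with $R=0$, $\wtd R=0$, $S=Z\scrM^L$, and $\wtd S=\wtd Z\scrN^L$. Since $\|\scrM^L\|^{1/L}\to\rho(\scrM)$ and $\|\scrN^L\|^{1/L}\to\rho(\scrN)$, we have $\eta\le1/2$ for large $i$. Take $L$th roots in Lemma~\ref{lm:bound}.
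\end{proof}

\section{Convergence Analysis: Critical Case}\label{sec:crit}

We first recall what the Weierstrass canonical form \cite[chapter~XII]{gant:1959} provides. If $\scrA-\lambda\scrB$ is regular, i.e., $\det(\scrA-\lambda\scrB)\not\equiv0$, then the whole space has a basis made up of Jordan chains. A chain $\bx_1,\bx_2,\ldots$ for a finite eigenvalue $\omega$ satisfies
\begin{equation}\label{eq:chain}
\scrA\bx_j=\scrB(\omega\bx_j+\bx_{j-1}),\qquad \bx_0:=0.
\end{equation}
The first vectors of the chains for $\omega$ span the null space of $\scrA-\omega\scrB$, and the lengths of these chains are the partial multiplicities of $\omega$. The reversed pencil $\scrB-\lambda\scrA$ has the reciprocal eigenvalues, with the same partial multiplicities.

The next definition is that of the canonical semi-stable subspace in \cite[section~4]{pore:2011}, for a circle of any radius.

\begin{definition}\label{dfn:weak}
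Let $\varrho>0$ and let $\scrA-\lambda\scrB$ be a regular pencil whose eigenvalues on $\bbT_\varrho$ have only even partial multiplicities. Fix any basis of Jordan chains. The {\em weakly $\varrho$-stable subspace\/} is spanned by the chains for the eigenvalues in $\bbD_{\varrho-}$, together with the first half of each chain for an eigenvalue on $\bbT_\varrho$.
\end{definition}

The following lemma is the key step. Its ingredients are standard: Jordan recurrences are solved by exponentials times polynomials, and $(1-t/L)^k$ is the usual factor from two-point Hermite interpolation.

\begin{lemma}\label{lm:cutoff}
Let $\bx$ belong to the weakly $\varrho$-stable subspace of a pencil $\scrA-\lambda\scrB$ as in Definition~\ref{dfn:weak}. For each $L\ge1$ there is a trajectory $\bz_0,\ldots,\bz_L$ with
$$
\bz_0=\bx+O(1/L),\qquad \bz_L=O(\varrho^L/L).
$$
\end{lemma}

\begin{proof}
By linearity, we may assume that $\bx$ is one of the spanning chain vectors. Let $\omega$ be its eigenvalue. If $|\omega|<\varrho$, write the chain as $\scrA U=\scrB UJ$ with $J$ a Jordan block, and $\bx=U\be$. Then $\bz_t=UJ^t\be$ will do, since $\rho(J)<\varrho$.

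Otherwise $|\omega|=\varrho$, the chain is $\bx_1,\ldots,\bx_{2k}$, and $\bx=\bx_{d+1}$ with $0\le d<k$. Let $\Delta p(t)=p(t+1)-p(t)$. For a polynomial $p$ of degree less than $2k$, set
\begin{equation}\label{eq:ztp}
\bz_t(p)=\omega^t\sum_{j=0}^{2k-1}\omega^j\,\Delta^jp(t)\,\bx_{j+1}.
\end{equation}
This is a trajectory, because \eqref{eq:chain} and $\Delta^{2k}p=0$ give
$$
\scrA\bz_t(p)=\scrB\,\omega^{t+1}\sum_{j=0}^{2k-1}\omega^j\big[\Delta^jp(t)+\Delta^{j+1}p(t)\big]\bx_{j+1}=\scrB\bz_{t+1}(p).
$$
The polynomial $q(t)=\omega^{-d}\binom td$ satisfies $\bz_0(q)=\bx_{d+1}$. Now take
\begin{equation}\label{eq:cutoff}
p(t)=q(t)\,(1-t/L)^k,
\end{equation}
whose degree is $d+k<2k$. For $s=0,\ldots,2k-1$,
$$
p(s)=q(s)+O(1/L),\qquad p(L+s)=q(L+s)\,(-s/L)^k=O(L^{d-k})=O(1/L).
$$
The sum in \eqref{eq:ztp} is a fixed linear function of $p(t),\ldots,p(t+2k-1)$. Therefore $\bz_0(p)=\bz_0(q)+O(1/L)$ and $\omega^{-L}\bz_L(p)=O(1/L)$.
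\end{proof}

We can now prove \cite[Theorem~A.1]{llxll:2026}. Remark~\ref{rk:same} compares the two formulations.

\begin{theorem}\label{thm:crit}
Let $\scrA_0-\lambda\scrB_0$ be a regular pencil in SFQ that has eigenvalues on $\bbT_\varrho$, $\varrho>0$, all with only even partial multiplicities. Let $\cX$ be its weakly $\varrho$-stable subspace, and let $\cY$ be the weakly $\varrho^{-1}$-stable subspace of $\scrB_0-\lambda\scrA_0$. Suppose that $\cX=\cR(Z)$ and $\cY=\cR(\wtd Z)$ with $Z$ and $\wtd Z$ as in \eqref{eq:bases}. If SDASFQ has no breakdown, then, as $i\to\infty$,
\begin{enumerate}
\item[{\rm (a)}] $\varrho^{-2^i}\|E_i\|=O(2^{-i})$ and $\varrho^{2^i}\|F_i\|=O(2^{-i})$;
\item[{\rm (b)}] $\|X_i-\Phi\|=O(2^{-i})$;
\item[{\rm (c)}] $\|Y_i-\Psi\|=O(2^{-i})$;
\item[{\rm (d)}] $W_i\to W(\Phi,\Psi)$ and $\wtd W_i\to\wtd W(\Phi,\Psi)$, and both limits are singular. In fact, every eigenvector $\bu$ of $\scrA_0-\lambda\scrB_0$ for an eigenvalue on $\bbT_\varrho$ satisfies
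$$
\wtd W(\Phi,\Psi)\,(Q_1\bu)_{(1:m)}=0,\qquad W(\Phi,\Psi)\,(Q_2\bu)_{(m+1:m+n)}=0.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L=2^i$. Apply Lemma~\ref{lm:cutoff} to the columns of $Z$. Apply it also to the columns of $\wtd Z$, for the reversed pencil and the radius $\varrho^{-1}$, and read these trajectories backwards. Lemma~\ref{lm:double} then gives \eqref{eq:ends} with
$$
R=O(1/L),\quad \wtd R=O(1/L),\quad S=O(\varrho^L/L),\quad \wtd S=O(\varrho^{-L}/L).
$$
Thus $\eta=O(1/L)$, and Lemma~\ref{lm:bound} gives (a), (b), and (c).

The limits in (d) follow from (b) and (c). The vector $\bu$ is an eigenvector of both pencils, so it lies in $\cX\cap\cY$. Hence $\bu=Z\by=\wtd Z\wtd\by$, where $\by=(Q_1\bu)_{(1:m)}$ and $\wtd\by=(Q_2\bu)_{(m+1:m+n)}$ are nonzero. It follows that
\begin{align*}
\wtd W(\Phi,\Psi)\,\by&=[I,-\Psi]Q_2Z\by=[I,-\Psi]Q_2\wtd Z\wtd\by=0,\\
W(\Phi,\Psi)\,\wtd\by&=[-\Phi,I]Q_1\wtd Z\wtd\by=[-\Phi,I]Q_1Z\by=0.\qedhere
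\end{align*}
\end{proof}

\begin{remark}\label{rk:same}
In \cite[appendix~A]{llxll:2026}, two matrices $\mathscr U$ and $\mathscr V$ bring the pencil and its reversal to Weierstrass form. The first $m$ columns of $\mathscr U$ span $\cX$. The last $n$ columns of $\mathscr V$ span $\cY$; those chains are listed backwards there, because the Jordan blocks are transposed. The eigenvalue counts assumed there amount to $\dim\cX=m$ and $\dim\cY=n$. The nonsingularity of $Z_{11}$ and $\wtd Z_{22}$ in \cite[Lemma~A.4]{llxll:2026} says that the bases \eqref{eq:bases} exist, with the same $\Phi$ and $\Psi$ as here. The other two nonsingularity conditions of that lemma, which make $\Phi$ and $\Psi$ solve \eqref{eq:NME}, are not needed for convergence. Finally, the bounds in \cite{llxll:2026} carry an extra term $O(\rho_{\max}^{2^i})$ with $\rho_{\max}<1$, which $O(2^{-i})$ absorbs.
\end{remark}

\begin{remark}\label{rk:sharp}
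The same trajectory shows that, under the assumptions of Theorem~\ref{thm:crit}, the order $2^{-i}$ in (b) is exact. (For the critical $M$-matrix Riccati equation, see \cite{huhl:2016}.) Take a chain on $\bbT_\varrho$, and take $d=k-1$ in \eqref{eq:cutoff}. Then $p(t)=q(t)-(k/L)\,tq(t)+O(L^{-2})$ coefficientwise, and $tq(t)$ has degree $k$ with $k$th difference $k\omega^{1-k}$. So, up to a vector in $\cX$, we have $\bz_0=-(k^2\omega/L)\bx_{k+1}+O(L^{-2})$. For $L=2^i$, Lemma~\ref{lm:double} and (a) give $[-X_i,I]Q_1\bz_0=[0,F_i]Q_2\bz_L=O(L^{-2})$. The null space of $[-\Phi,I]Q_1$ is $\cX$, and hence
$$
(X_i-\Phi)(Q_1\bz_0)_{(1:m)}=-\frac{k^2\omega}{L}\,[-\Phi,I]Q_1\bx_{k+1}+O(L^{-2}).
$$
Since $\bx_{k+1}\notin\cX$ and $\bz_0$ is bounded, $\liminf_{i\to\infty}2^i\|X_i-\Phi\|>0$. The reversed pencil gives the same conclusion for $\|Y_i-\Psi\|$.
\end{remark}

\section{Conclusions}\label{sec:concl}

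Both convergence theorems of \cite{llxll:2026} for SDASFQ, with fixed $Q_1$ and $Q_2$ and no breakdown, follow from Lemma~\ref{lm:bound} once suitable trajectories are exhibited. In the language of trajectories, inverting the Toeplitz block $\Gamma$ amounts to prescribing half of the coordinates exactly at each end. The error bound needs these conditions only up to $O(1/L)$, and the explicit polynomial \eqref{eq:cutoff} achieves that. The role of the even order is also explained: the first half of a chain of length $2k$ uses polynomials of degree less than $k$, which leaves just enough room for a factor of degree $k$.

{\small
\begin{thebibliography}{99}

\bibitem{beby:2006}
P.~Benner and R.~Byers.
\newblock An arithmetic for matrix pencils: theory and new algorithms.
\newblock {\em Numer. Math.}, 103:539--573, 2006.

\bibitem{ccghlx:2009}
C.-Y. Chiang, E.~K.-W. Chu, C.-H. Guo, T.-M. Huang, W.-W. Lin, and S.-F. Xu.
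\newblock Convergence analysis of the doubling algorithm for several nonlinear matrix equations in the critical case.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 31(2):227--247, 2009.

\bibitem{gant:1959}
F.~R. Gantmacher.
\newblock {\em The Theory of Matrices}, Vol.~II.
\newblock Chelsea, New York, 1959.

\bibitem{huhl:2016}
T.-M. Huang, W.-Q. Huang, R.-C. Li, and W.-W. Lin.
\newblock A new two-phase structure-preserving doubling algorithm for critically singular $M$-matrix algebraic Riccati equations.
\newblock {\em Numer. Linear Algebra Appl.}, 23:291--313, 2016.

\bibitem{hull:2018}
T.-M. Huang, R.-C. Li, and W.-W. Lin.
\newblock {\em Structure-Preserving Doubling Algorithms for Nonlinear Matrix Equations}.
\newblock SIAM, Philadelphia, 2018.

\bibitem{huli:2009}
T.-M. Huang and W.-W. Lin.
\newblock Structured doubling algorithms for weakly stabilizing Hermitian solutions of algebraic Riccati equations.
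\newblock {\em Linear Algebra Appl.}, 430:1452--1478, 2009.

\bibitem{kuls:2014}
Y.-C. Kuo, W.-W. Lin, and S.-F. Shieh.
\newblock Structure-preserving flows of symplectic matrix pairs.
\newblock arXiv:1412.0786, 2014.

\bibitem{lixu:2006}
W.-W. Lin and S.-F. Xu.
\newblock Convergence analysis of structure-preserving doubling algorithms for Riccati-type matrix equations.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 28(1):26--39, 2006.

\bibitem{llxll:2026}
C.~Liu, T.~Li, J.~Xue, R.-C. Li, and W.-W. Lin.
\newblock A unifying framework for doubling algorithms.
\newblock arXiv:2602.07250, 2026.

\bibitem{maly:1989}
A.~N. Malyshev.
\newblock Computing invariant subspaces of a regular linear pencil of matrices.
\newblock {\em Siberian Math. J.}, 30:559--567, 1989.

\bibitem{pore:2011}
F.~Poloni and T.~Reis.
\newblock The SDA method for numerical solution of Lur'e equations.
\newblock arXiv:1101.1231, 2011.

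\bibitem{redh:1962}
R.~Redheffer.
\newblock On the relation of transmission-line theory to scattering and transfer.
\newblock {\em J. Math. and Phys.}, 41:1--41, 1962.

\end{thebibliography}
}

\end{document}
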